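# A universal active learning strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an active learner has to know what its labels will be used for. For every class of VC dimension $d$, every prior and every budget $B$, we show that a single strategy, using $B$ labels on average, predicts the entire outcome of each adaptive strategy of average cost $Q$ with error at most $dQ/B$. This is optimal up to a constant factor. We also give a deterministic polynomial-time rule that achieves the same guarantee up to a factor of $O(\log B)$. As an application, we give a bicriteria answer to Dasgupta's question about query trees with low-diameter leaves.

## 1 Introduction

Labels are often collected before anyone has settled what will be done with them. One user wants to identify the target hypothesis, another wants low error on some subpopulation, and a third wants the answer to a single yes-or-no question. Each has an optimal querying strategy, and these may have little in common.

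Guarantees for active learning are usually proved for one goal at a time. In the model of Dasgupta [4], a pool of $m$ points reduces a class of VC dimension $d$ to a finite class $\widehat H$, the target is drawn from a distribution $\pi$ on $\widehat H$, and the goal is to identify it. For uniform $\pi$, greedy bisection is within a factor $O(\log|\widehat H|)=O(d\log m)$ of the best strategy. That paper closes by asking what should be done for a second goal, which is to leave version spaces of small diameter after a fixed number of queries.

We consider all goals at once. If our labels let us predict every query that some other strategy would have made, and every answer it would have received, then we can do whatever it could have done. How many labels does it take to be in this position with respect to *every* strategy of a given cost?

For thresholds on the line, very few extra labels are needed. Suppose there are $2^\ell$ equally likely thresholds, and bisect $k+j\le \ell$ times. A rival that makes $k$ queries divides the thresholds into at most $2^k$ intervals, so its boundaries cut fewer than $2^k$ of our $2^{k+j}$ cells. Except with probability $2^{-j}$, we know exactly what the rival would have seen.

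### One strategy for every goal?

In general the prospects look poor. The number of strategies of depth $k$ can be doubly exponential in $k$, and each may draw on $2^k-1$ different points. Greedy bisection already fails at $d=2$: it can spend $\log m$ labels and learn nothing about a rival that makes one query. Nevertheless:

> For every budget $B$, there is a strategy using $B$ labels on average that predicts the outcome of any strategy of average cost $Q$ with error at most $dQ/B$.

The size of the pool, the size of $\widehat H$ and the smallest prior probability play no role. We show that the bound is tight up to a constant, and that every class needs the factor $d$ for some prior. Thus the VC dimension is, within constants, the price of not knowing the goal.

### An efficient rule

The strategy above comes from a minimax argument, and we do not know how to compute it efficiently. Our second result, proved by a different method, is a simple rule that loses only a logarithm of the budget. It periodically records a low-entropy *snapshot* of the version space, and it greedily asks for information about all the snapshots recorded so far.

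> The snapshot rule uses $O(dn\log n)$ labels on average, and predicts the outcome of any strategy of average cost $Q$ with error $O(Q/n)$.

From this we obtain, in polynomial time, a tree of average depth $O(dk\log k)$ whose average leaf diameter is at most three times that of any tree of depth $k$.

## 2 Preliminaries

Let $\widehat H\subseteq\{0,1\}^m$ be the set of possible labelings of the pool, with VC dimension $d\ge1$. The target $h$ is drawn from a known prior $\pi$. Hypotheses of zero mass are discarded, which cannot increase the VC dimension. For $S\subseteq\widehat H$, we write $\pi_S$ for $\pi$ conditioned on $S$. Logarithms and entropies are in base two. By Sauer's lemma, $\widehat H$ labels any $\ell\ge d$ points in at most $(e\ell/d)^d$ ways.

A *query tree* $T$ is a binary tree in which each internal node $u$ carries a pool point $x_u$ and has children $u^0,u^1$, one for each answer. No point is repeated along a path, so there are finitely many trees. A leaf may contain many hypotheses. We write $T(h)$ for the leaf reached by $h$, and $\pi(u)$ for the probability that the target passes through $u$. The average number of labels is
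$$Q(T,\pi)=\sum_{u\text{ internal}}\pi(u).$$
Running several trees in turn, skipping repeated queries, is again a query tree.

A *strategy* $U$ is a distribution over query trees, and $Q(U,\pi)$ is its expected cost. Its *transcript* consists of the tree drawn and the leaf reached. The error in predicting $T$ from $U$ is
$$\mathrm{err}(T\mid U)=\mathbf E\Big[1-\max_{\text{leaves }\lambda}\Pr\big(T(h)=\lambda\mid\text{transcript of }U\big)\Big].$$
Both cost and error are linear in $U$. We state results for deterministic rivals $T$; randomized rivals follow by averaging.

This error controls every decision problem. Suppose $T$ takes an action at each leaf and suffers a loss in $[0,1]$ that depends on the action and the target. After running $U$, we can take the action of the most likely leaf of $T$. Our expected loss then exceeds that of $T$ by at most $\mathrm{err}(T\mid U)$.

In running times, $\widehat H$ and $\pi$ are given explicitly, and arithmetic operations and logarithms have unit cost.

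## 3 Some obstacles

The obvious candidate for a universal strategy is to gather as much information about the target as possible. This does not work, with or without lookahead.

**Claim 1** *For each $\ell\ge1$, there is a class of VC dimension 2 on $2^\ell$ points with the following property under uniform $\pi$. Some single label is predicted with error $1/3$ after $\ell$ greedy queries, and also after any depth-$\ell$ tree of maximum information.*

*Proof.* The hypotheses are pairs $(a,b)\in\{1,\dots,2^\ell\}\times\{0,1,2\}$. For $1\le i<2^\ell$, the point $x_i$ is positive when $a>i$. The point $x_0$ is positive when $b=0$. Greedy makes $\ell$ exactly even splits, all on $a$. A depth-$\ell$ tree that gains $\ell$ bits must also split evenly at every node. Neither asks for $x_0$, whose label is independent of $a$. ∎

**Remark.** Choosing the queries in advance fails on the same class. With $B$ fixed queries we distinguish at most $B+1$ intervals of $a$. We therefore predict $k$ steps of binary search with probability at most $(B+1)/2^k$.

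Nor can any strategy avoid a factor of $d$.

**Claim 2** *For every class of VC dimension $d$, there is a prior under which each strategy of cost at most $d/2$ predicts some single label with error more than $1/10$.*

*Proof.* Take $d$ shattered points and a prior that makes their labels independent fair bits. The information in a transcript is at most the expected number of queries. So one of these bits has conditional entropy at least $1/2$. The binary entropy of $1/10$ is less than $1/2$, and Fano's inequality finishes the proof. ∎

## 4 Main results

The factor $d$ turns out to be all that has to be paid.

**Theorem 3** *Let $\pi$ be any prior on $\widehat H$.*

*(a) For every $B>0$ there is a strategy $U$ with $Q(U,\pi)\le B$ such that, for every query tree $T$,*
$$\mathrm{err}(T\mid U)\le \frac{d\,Q(T,\pi)}{B}.$$

*(b) For every nonempty family $\mathcal T$ of query trees and every $n\ge1$, there is a strategy $U$ that runs $n$ members of $\mathcal T$ and has $\mathrm{err}(T\mid U)\le d/(n+1)$ for all $T\in\mathcal T$.*

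Part (b) gives a hard budget: depth $dk/\delta$ is enough to predict each tree of depth $k$ with error $\delta$. Since the $n$ trees can be run in parallel, it also needs no more rounds of interaction than the rivals do.

Here is the efficient rule. Write $\mathbf H_S$ and $\mathbf I_S$ for entropy and mutual information under $\pi_S$, and $h(A)$ for the labels of a set of points $A$.

A *snapshot of $S$ at resolution $R$* is computed as follows. Start with $A=\emptyset$. As long as some point $x$ has $\mathbf H_S(h(x)\mid h(A))>R^{-2}$, add it to $A$. The snapshot is the random variable $Z=h(A)$. Taking a snapshot costs no labels, because the points of $A$ are only written down.

Given an integer $n\ge2$, let $R_j=2^{2^j}$, let $J\ge0$ be least with $R_J\ge n$, and let $g_j=(J+1-j)^2$.

> **Snapshot strategy.** Let $S$ denote the current version space. In each round $t=1,\dots,n$:
>
> 1. For $j=0,\dots,J$, take a snapshot $Z_{t,j}$ of $S$ at resolution $R_j$.
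> 2. Give each point $x$ the score $\sum_{s\le t}\sum_j g_j\,\mathbf I_S(h(x);Z_{s,j})$. While some score is at least 1, query a point of highest score, and update $S$ and the scores.

**Theorem 4** *The snapshot strategy is deterministic and runs in time polynomial in $m$, $|\widehat H|$ and $n$. Its tree $U$ has $Q(U,\pi)\le192\,dn\log n$, and for every query tree $T$,*
$$\mathrm{err}(T\mid U)\le\frac{20\,Q(T,\pi)}{n}.$$

Finally, we turn to the question from [4]. Let $\rho(f,h)$ be the fraction of the pool on which $f$ and $h$ differ, and let $D_T(h)$ be the $\rho$-diameter of the set of hypotheses in the leaf $T(h)$. The best achievable diameter may be exponentially small in the depth, so here we want a multiplicative guarantee.

**Theorem 5** *Given $d$ and $2\le k\le m$, one can construct in expected polynomial time a query tree $G$ with $Q(G,\pi)=O(dk\log k)$ such that, for every tree $T$ of depth at most $k$,*
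$$\mathbf E\,D_G(h)\le3\,\mathbf E\,D_T(h).$$
*For $0<\epsilon\le1/2$, cutting $G$ off at depth $O(dk\log k\log(1/\epsilon))$ adds at most $\epsilon$ to its average diameter.*

## 5 Analysis of the universal strategies

### 5.1 A lower bound

The joint dependence of Theorem 3 on $d$, $Q$ and $B$ cannot be improved.

**Claim 6** *For all integers $d,k\ge1$ and all $B\ge dk$, there is a class of VC dimension $d$ such that, under uniform $\pi$, every strategy $U$ of cost at most $B$ has $\mathrm{err}(T\mid U)\ge dk/(24B)$ for some tree $T$ of depth $k$.*

The proof is in the appendix.

### 5.2 Upper bounds: overview

For Theorem 3, we treat a whole tree as one query with many possible answers. A parity argument shows that among any collection of trees, at most $d$ are expected to be mispredicted from the others. Hence a known distribution over rivals can be handled by running a sample of them. The minimax theorem then removes the need to know that distribution.

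For Theorem 4, we reduce the prediction of trees to a property of individual points: from any moment on, the expected uncertainty about any given point must be *summable* over the remaining rounds. Snapshots provide this. A point that stays uncertain for $r$ rounds is nearly determined by each of $r$ successive snapshots, so its score grows until it is queried or resolved by other queries. Sauer's lemma limits the entropy of each snapshot, and with it the number of labels.

### 5.3 The optimal strategy: details

The ideas behind the next two lemmas are not ours (see Section 6), but we prove both in full. Fix trees $T_1,\dots,T_n$, and call $(T_1(h),\dots,T_n(h))$ the *leaf vector* of $h$.

**Lemma 7** *Let $L$ be any set of leaf vectors. Every function $L\to\mathbf F_2$ is a sum of functions that each depend on at most $d$ coordinates.*

*Proof.* If not, some nonzero vector in $\mathbf F_2^L$ is orthogonal to all such functions. Let $W\subseteq L$ be its support. When $W$ is projected onto any set of at most $d$ coordinates, every fiber has even size. When it is projected onto all the coordinates, some fiber has size one. Choose a minimal set of coordinates with an odd fiber. By relabeling, it is $\{1,\dots,r\}$, and $r>d$.

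For nodes $u_i$ of $T_i$, let $N(u_1,\dots,u_r)\in\mathbf F_2$ be the parity of the number of $w\in W$ such that $w_i$ lies in the subtree of $u_i$ for each $i\le r$. Then:

1. In each argument, the value at an internal node is the sum of the values at its children.
2. $N$ vanishes when any argument is a root, by minimality.
3. $N$ is not identically zero.

We claim that for any function with these properties, there are internal nodes $u_1,\dots,u_r$ with
$$N(u_1^{b_1},\dots,u_r^{b_r})=1\qquad\text{for all }b\in\{0,1\}^r.$$
We use induction on $r$, the case $r=0$ being property 3. Take a node $v$ of least depth in $T_1$ for which $N(v,\cdot)$ is not identically zero. It is not the root, and its parent $u_1$ has $N(u_1,\cdot)\equiv0$. By property 1, $N(u_1^0,\cdot)=N(u_1^1,\cdot)$. This common function of $r-1$ arguments again has all three properties, so the claim follows.

For every $b$, then, some hypothesis passes through all of $u_1^{b_1},\dots,u_r^{b_r}$, and so gives $x_{u_i}$ the label $b_i$ for each $i$. These $r>d$ points are therefore distinct and shattered, a contradiction. ∎

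**Lemma 8** *For any trees $T_1,\dots,T_n$ and any prior,*
$$\sum_{i=1}^n\mathrm{err}\big(T_i\mid (T_j)_{j\ne i}\big)\le d.$$

*Proof.* Let $L$ be a set of leaf vectors, and let $L_{-i}$ be its projection with coordinate $i$ deleted. By Lemma 7, $\mathbf F_2^L$ has a basis in which each function depends only on a designated set of at most $d$ coordinates. The basis functions whose set omits $i$ are linearly independent functions on $L_{-i}$. So at least $|L|-|L_{-i}|$ of the designated sets contain $i$, and
$$\sum_i\big(|L|-|L_{-i}|\big)\le d\,|L|.\tag{1}$$

Let $p$ be the distribution of the target's leaf vector, and let $L^s=\{w:p(w)>s\}$. Then $\int_0^1|L^s|\,ds=1$, while
$$\int_0^1|L^s_{-i}|\,ds=\sum_y\ \max_{w:\,w_{-i}=y}p(w)=1-\mathrm{err}\big(T_i\mid(T_j)_{j\neq i}\big).$$
Apply (1) to $L^s$ and integrate. ∎

*Proof of Theorem 3.* (a) The tree with no queries is predicted perfectly, so consider only the other trees. For a distribution $w$ over them and a strategy $U$ of cost at most $B$, put
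$$F(U,w)=\sum_T w_T\,\frac{\mathrm{err}(T\mid U)}{Q(T,\pi)}.$$
This is bilinear on a product of two polytopes. By the minimax theorem, it is enough to find, for each $w$, a strategy of cost at most $B$ with $F(U,w)\le d/B$.

Draw independent Poisson variables $K_T$ with means $\nu_T=Bw_T/Q(T,\pi)$, and let $U$ run each tree $K_T$ times. Its cost is at most $\sum_T\nu_TQ(T,\pi)=B$. Let $e_T(K)$ be the error in predicting $T$ from the multiset of trees $K$, and let $K-T$ be that multiset with one copy of $T$ removed. Lemma 8 says that
$$\sum_{T:\,K_T\ge1}K_T\,e_T(K-T)\le d.$$
Since $i\Pr(K_T=i)=\nu_T\Pr(K_T=i-1)$, the expectation of the left side is
$$\sum_T\nu_T\,\mathbf E\,e_T(K)=\sum_T\nu_T\,\mathrm{err}(T\mid U)=B\cdot F(U,w).$$
Hence $F(U,w)\le d/B$.

(b) Given a distribution $w$ on $\mathcal T$, draw $T_1,\dots,T_{n+1}$ independently from it. By symmetry and Lemma 8, the first $n$ predict the last with expected error at most $d/(n+1)$. Apply the minimax theorem to distributions over $n$-tuples from $\mathcal T$. ∎

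### 5.4 The snapshot strategy: details

**Lemma 9** *A snapshot $Z$ of $S$ at resolution $R\ge2$ has $\mathbf H_S(Z)\le8d\log R$.*

*Proof.* Let $Z=h(A)$ and $y=\mathbf H_S(Z)/d$. If $|A|\le d$, then $y\le1$. Otherwise, note that each point added at least $R^{-2}$ to the entropy, so $|A|\le R^2dy$. By Sauer's lemma,
$$y\le\log(e|A|/d)\le2\log R+\log(ey)\le2\log R+y/2+2.$$
Thus $y\le4\log R+4\le8\log R$. ∎

**Lemma 10** *The snapshot strategy uses at most $192\,dn\log n$ labels in expectation.*

*Proof.* Consider the potential $\sum_{s,j}g_j\mathbf H_S(Z_{s,j})$, summed over the snapshots taken so far. It starts at zero and is never negative. Given the history, these snapshots are fixed functions of the target. A query therefore lowers the expected potential by exactly its score, which is at least 1.

Since $2^J\le2\log n$, Lemma 9 shows that step 1 of a round raises the potential by at most
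$$8d\sum_{j=0}^J(J+1-j)^2\,2^j\le8d\cdot12\cdot2^J\le192\,d\log n.$$
There are $n$ rounds. ∎

Let $\mathcal F_t$ be the history at the end of round $t$, and let $S_t$ be the version space at that time, with $S_0=\widehat H$. Abbreviate $\mathbf H_{S_t}$ to $\mathbf H_t$. Let $p_t(x)\le1/2$ be the probability of the less likely label of $x$ under $\pi_{S_t}$.

**Lemma 11** *For every point $x$ and every $0\le s\le n$,*
$$\mathbf E\Big[\sum_{t=s}^np_t(x)\ \Big|\ \mathcal F_s\Big]\le5.$$

*Proof.* The terms with $t-s\le2$ contribute at most $3/2$. Let $t=s+r$ with $r\ge3$, and choose $j\in\{1,\dots,J\}$ with $R_{j-1}<r\le R_j$.

At the end of round $t$, the score of $x$ is below 1. Keep only the terms of the score that come from $Z_{s+1,j},\dots,Z_{t,j}$, and write each mutual information as a difference of entropies. This gives $\mathbf H_t(h(x))\le a+b$, where
$$a=\frac1{g_jr},\qquad b=\frac1r\sum_{i=s+1}^t\mathbf H_t\big(h(x)\mid Z_{i,j}\big).$$
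Given $\mathcal F_{i-1}$, the snapshot $Z_{i,j}$ is a fixed function of the target. Further conditioning cannot increase entropy on average, so
$$\mathbf E\big[\mathbf H_t(h(x)\mid Z_{i,j})\ \big|\ \mathcal F_{i-1}\big]\le\mathbf H_{i-1}(h(x)\mid Z_{i,j})\le R_j^{-2}.$$
As $i-1\ge s$, it follows that $\mathbf E[b\mid\mathcal F_s]\le R_j^{-2}$.

Write $p=p_t(x)$. The entropy $\mathbf H_t(h(x))$ is at least $2p$ and at least $p\log(1/p)$. If $b\ge a$, then $p\le b$. If $b<a$, then $p\le a\le1/r$, and so $p\log r\le p\log(1/p)\le2a$. In both cases $p\le2a/\log r+b$, and hence
$$\mathbf E[p_t(x)\mid\mathcal F_s]\le\frac{2}{g_j\,r\log r}+R_j^{-2}.$$

On the range $R_{j-1}<r\le R_j$ we have $\log r>2^{j-1}$ and $\sum1/r\le2^{j-1}\ln2$. This range therefore contributes at most $(2\ln2)/g_j+1/R_j$. Now $\sum_j1/g_j<1.65$ and $\sum_{j\ge1}1/R_j<1/3$, so the total is less than $3/2+2.3+1/3<5$. ∎

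The last lemma uses nothing about the strategy except Lemma 11.

**Lemma 12** *For every tree $T$, the snapshot strategy $U$ has $\mathrm{err}(T\mid U)\le20\,Q(T,\pi)/(n+1)$.*

*Proof.* For a node $u$ of $T$, let $M_t(u)$ be the probability, given $\mathcal F_t$, that the target passes through $u$. Let $\tau_u$ be the first $t\in\{0,\dots,n\}$ with $M_t(u)>1/2$, or $\infty$ if there is none. Then
$$\pi(u)\ge\sum_{s=0}^n\mathbf E\big[\mathbf 1(\tau_u=s)M_s(u)\big]\ge\tfrac12\Pr(\tau_u\le n).\tag{2}$$

Let $e_t=1-\max_\lambda M_t(\lambda)$, the maximum being over leaves. We claim that
$$e_t\le2\sum_{u\text{ internal}:\ \tau_u\le t}p_t(x_u).\tag{3}$$
Descend from the root, always taking a child of larger $M_t$, and stop at the first node $v$ that is a leaf or has $M_t(v)\le1/2$. Each node $u$ above $v$ has $\tau_u\le t$. Its lighter child has mass at most $p_t(x_u)$, because one of its children requires the less likely label of $x_u$. So the sum in (3) is at least $1-M_t(v)$. If $v$ is a leaf, this is at least $e_t$. Otherwise it is at least $1/2$. This proves (3).

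Sum (3) over $t$, apply Lemma 11 on each event $\{\tau_u=s\}$, and then use (2):
$$\sum_{t=0}^n\mathbf E\,e_t\le10\sum_{u\text{ internal}}\Pr(\tau_u\le n)\le20\,Q(T,\pi).$$
More information cannot increase the optimal prediction error, so $\mathbf E\,e_t$ is nonincreasing in $t$. Its last value is $\mathrm{err}(T\mid U)$. ∎

A point whose label is known has score zero, so there are at most $m$ queries. Each snapshot has at most $m$ points, and all entropies are computed by grouping the elements of $S$. The running time is thus polynomial, and Theorem 4 follows from Lemmas 10 and 12.

### 5.5 Low-diameter leaves

Predicting a leaf is not enough for Theorem 5, because unlikely hypotheses also count toward the diameter. To eliminate them we use the $\epsilon$-net theorem [2, 9]. For a family of sets of VC dimension at most $d$, any distribution, and $\eta\le1/2$, it says that with probability at least $9/10$, a sample of $O((d/\eta)\log(1/\eta))$ independent points meets every set in the family of probability at least $\eta$.

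*Proof of Theorem 5.* The tree $G$ is built in phases. A phase that starts from version space $S$ has three steps.

*Step one.* Run the snapshot strategy for $\pi_S$ with $n=4320k$, and cut it off at depth $\lceil216\cdot192\,dn\log n\rceil$. By Theorem 4 and Markov's inequality, this predicts each tree of depth at most $k$ with error at most $1/216+1/216=1/108$.

*Step two.* Let $V$ be a resulting version space. For $t\ge0$, consider the linear program that maximizes $\sum_{h\in V}\pi_V(h)z_h$ subject to $0\le z_h\le1$, $w_x\ge0$, $\sum_xw_x=k$, and
$$z_h\le\sum_{x:\,f(x)\ne h(x)}w_x\qquad\text{for all }f,h\in V\text{ with }\rho(f,h)>t.$$
Let $t(V)$ be the least $t\in\{0,1/m,\dots,1\}$ at which the optimum is at least $7/8$, and take an optimal solution there. The hypotheses with $z_h\ge1/2$ have $\pi_V$-mass at least $3/4$.

Draw $O(dk\log k)$ points from $w/k$. Call $h$ *covered* if every $f\in V$ that agrees with it on this sample has $\rho(f,h)\le t(V)$. For fixed $h$, the sets $\{x:f(x)\neq h(x)\}$ have VC dimension at most $d$. Taking $\eta=1/(2k)$, each $h$ with $z_h\ge1/2$ is covered with probability at least $9/10$. The expected covered mass is thus at least $27/40$, and the covered mass is at least $1/2$ with probability at least $1/3$.

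Redraw until this happens, which can be checked without labels, and then query the sample. At least half the mass of $V$ ends in version spaces of diameter at most $2t(V)$.

*Step three.* Let $\theta_S$ be least such that the outcomes of the phase with diameter at most $\theta_S$ have $\pi_S$-mass at least $1/8$. These outcomes become leaves of $G$. Each of the others starts a new phase.

A phase has depth $O(dk\log k)$, and the mass still unfinished after $i$ phases is at most $(7/8)^i$. This gives both the bound on $Q(G,\pi)$ and the statement about cutting off. The starting sets of phases are distinct, and any two are nested or disjoint. So there are fewer than $2|\widehat H|$ phases, and the construction takes expected polynomial time.

Now fix a tree $T$ of depth at most $k$ and a number $t\ge0$. We claim that
$$\pi_S(D_T\le t)\ge1/3\quad\Longrightarrow\quad\theta_S\le2t.\tag{4}$$
Call $V$ *good* if some leaf $\lambda$ of $T$ with diameter at most $t$ has $\pi_V(\lambda)\ge7/8$. By step one, the sets $V$ in which no leaf has mass at least $7/8$ have total $\pi_S$-mass at most $8/108$. The targets lying outside the most likely leaf of their own $V$ have mass at most $1/108$. So the good sets have mass at least $1/3-9/108=1/4$.

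For a good $V$, put weight 1 on each point of the path to $\lambda$, place any remaining weight arbitrarily, and let $z_h$ indicate whether $h$ reaches $\lambda$. This is feasible at the diameter of $\lambda$, so $t(V)\le t$. By step two, mass at least $1/8$ then ends with diameter at most $2t$. This proves (4).

If $D_G(h)>2t$, then the last phase of $h$ started from some $S$ with $\theta_S>2t$. By (4), more than two thirds of the mass of such an $S$ has $D_T>t$. The maximal such sets are disjoint, so
$$\Pr(D_G>2t)\le\tfrac32\Pr(D_T>t).$$
Integrating over $t$ gives $\mathbf E\,D_G\le3\,\mathbf E\,D_T$. ∎

## 6 Related work

Three lines of work bear on these results.

### Guarantees for a single goal

Logarithmic approximation ratios for identifying the target go back to [4, 11]; see [16] for a recent treatment. Under a uniform prior, Li, Liang and Mussmann [12] showed that the worst-case ratio of greedy has order $\log|\widehat H|/\log Q^*$, where $Q^*$ is the optimal cost. Golovin, Krause and Ray [5] handle the goal of finding the target's equivalence class, and show that natural information-gain rules can fail badly there. Tosh and Dasgupta [17] reduce average diameter, with bounds in terms of a splitting index.

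These methods are each built for a specified goal. Theorems 3 and 4 use one strategy for all goals, with an overhead that is independent of the pool size. In exchange, they allow a small probability of error. The rounding of a linear program by an $\epsilon$-net in Section 5.5 is the standard technique for hitting sets, in the line of Brönnimann and Goodrich [3].

### Design and comparison of experiments

Theorem 3 says that one experiment approximately dominates, in Blackwell's sense [1], all experiments that are sufficiently cheaper. It is an adaptive, combinatorial counterpart of the Kiefer–Wolfowitz theorem [10], by which one regression design has normalized prediction variance at most $d$ at every point. Omnipredictors [6] pursue a related aim in passive learning. The greedy conditioning used to define a snapshot is a form of the pinning argument, as used for instance in [15].

### Leave-one-out bounds

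For trees of depth one, Lemma 8 is the one-inclusion bound of Haussler, Littlestone and Warmuth [8], weighted by a prior. The passage from a spanning statement to inequality (1) follows Pabbaraju [14], building on [7]. As we recall it, Z. Li [13] uses a parity argument of the kind in Lemma 7 to bound the one-inclusion density of autoregressive traces, which are paths in query trees. These three recent papers are cited from memory, and no proof here depends on them.

We therefore claim no priority for Lemmas 7 and 8. Our contributions are the universality theorem with its matching lower bound, the snapshot strategy with its analysis, and the application to diameters. The last two do not use Lemmas 7 and 8.

## 7 Open directions

The efficient strategy falls short of the optimal one by a factor of $\log n$. Can this be removed, or is there a computational gap?

Like the greedy rule of [4], the snapshot strategy enumerates $\widehat H$. However, every quantity it computes is a conditional entropy of a single label. This suggests an implementation that only samples from version spaces, which would be of particular interest for linear separators. We have also assumed throughout that labels are noiseless, and it is natural to ask for the price of universality when they are not.

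## 8 Appendix on the lower bound

*Proof of Claim 6.* Let $M=k\lceil11B/(dk)\rceil$, so that $11k\le11B/d\le M\le12B/d$. The pool consists of $d$ blocks of $M$ points, and a hypothesis is positive on exactly one point of each block. This class has VC dimension $d$. Under uniform $\pi$, the $d$ positive points are independent and uniform in their blocks.

Divide each block into groups of $k$ points. For each of the $dM/k$ groups, take the tree that queries all of its points.

Run $U$, and let $N_b$ be the number of queries it makes in block $b$. Call the block *open* if $N_b\le M/4$ and its positive point has not been found. Each of the first $\lfloor M/4\rfloor$ queries in a block finds the positive point with conditional probability at most $4/(3M)$. Together with Markov's inequality, this gives
$$\Pr(b\text{ is not open})\le\frac{4\,\mathbf E N_b}{3M}+\frac{4\,\mathbf E N_b}{M}.$$
The sum over blocks is at most $16B/(3M)<d/2$. So at least $d/2$ blocks are open in expectation.

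Given the transcript, the positive point of an open block is uniform over its $M'\ge3M/4\ge8k$ unqueried points. For a group that contains $i\le k$ of these points, the most likely outcome is all negative, and the prediction error is $i/M'$. These errors sum to 1 over the groups of the block.

The errors of all $dM/k$ trees therefore sum to at least $d/2$. One of the trees has error at least $k/(2M)\ge dk/(24B)$. ∎
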